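\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{1}_d}
\newcommand{\Od}{\mathbf{0}_d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{example}{Example}

\title{The multivariate ARMA/CARMA transformation relation\\ by a single cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Eggen's transformation relation, which writes the output of the Euler scheme of a multivariate CARMA model as a multivariate ARMA recursion. The block equations of the scheme are weighted by the Horner polynomials of the autoregressive polynomial and added. All unobserved state variables cancel, so none of them has to be computed. The proof is pathwise and covers all orders, dimensions, step sizes and initial values. It also yields closed formulas between the continuous time coefficients and those of the discretized model, in both directions. As an example, these are used to correct a coefficient conversion in Eggen's stratospheric case study.
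\end{abstract}

\section{Introduction}\label{sect:intro}

Autoregressive moving average (ARMA) models are specified by difference equations, and their continuous time (CARMA) counterparts by linear stochastic differential equations. Since data are recorded at discrete times, it is useful to be able to pass from one description to the other. In several dimensions the two classes are the vector ARMA (VARMA) processes and the multivariate CARMA (MCARMA) processes of \citet{marquardt07}.

One link between them is exact sampling, which under suitable assumptions gives a VARMA process with uncorrelated, but in general dependent, noise, see \citet{schlemm12} and \citet{fasen22}. Another link is discretization. For scalar autoregressions this is treated in \citet{benth08}. The general result is Theorem~1 of \citet{eggen22}, the multivariate ARMA/CARMA transformation relation, which is an explicit recursion for the observed block of the Euler scheme of an MCARMA model.

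Eggen's proof, the only one of which we are aware, solves for the unobserved blocks. The scalar equations are first relabelled by a recursive parameter (Proposition~1 there). Repeated substitution then expresses every unobserved variable through the observed ones and the noise (Lemma~1 there, which adapts a lemma of \citealp{benth08}). Finally, these expressions are inserted in the last block equation. The closest continuous time result is the formula for the transfer function of the MCARMA state space model, see \citet[Theorem~3.12]{marquardt07} and \citet[proof of Theorem~3.3]{schlemm12}. That argument also runs through a recursion over the blocks, now for rational matrix functions. To deduce a pathwise recursion from it, one would in addition have to account for the initial state.

The purpose of this note is to show that the unobserved blocks need not be found. One weighted sum of the block equations removes all of them, and what remains is the transformation relation. The proof uses no induction over the blocks, no matrix inverse and no transform. Its only outside ingredient is the binomial theorem.

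The tools are classical. The weights are the Horner polynomials used to linearize a matrix polynomial by its companion matrix, see \citet[Chapter~1]{gohberg82}. The cancellation, which we verify directly, is known in numerical linear algebra as a one-sided factorization of the companion pencil, see \citet{higham07}. Calculating with the difference quotient as an algebraic symbol is the delta operator method of control theory, see \citet{middleton90}. Our contribution is the observation that these two devices replace the whole recursive procedure.

Section~\ref{sect:models} sets up the model and its Euler scheme. The transformation relation is proved in Section~\ref{sect:proof}, and two consequences are recorded in Section~\ref{sect:coefficients}. Section~\ref{sect:case} applies them to the case study of \citet{eggen22}. All references to that paper are to the arXiv version of May 2022.

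\subsection*{Notation}

Vectors are written in bold and their elements in plain type. The $d\times d$ identity and zero matrices are $\Id$ and $\Od$, and empty sums are zero. For a fixed step size $h>0$, put
\[
\Delta f(t)=f(t+h)-f(t),\qquad D=\Delta/h .
\]
Since $\Delta$ is the forward shift minus the identity, the binomial theorem gives
\begin{equation}\label{eq:binomial}
\Delta^i f(t)=\sum_{n=0}^{i}(-1)^n b_n^i\,f(t+(i-n)h),\qquad b_n^i=\binom{i}{n}.
\end{equation}
For a matrix polynomial $M(z)=\sum_j M_jz^j$ we write $M(D)f=\sum_j M_jD^jf$. Note that $D$ commutes with multiplication by a constant matrix.

\section{The multivariate CARMA model and its discretization}\label{sect:models}

This section fixes the model, with the indexing of \citet{eggen22}, and writes out its Euler scheme block by block.

\subsection{The state space representation}

Let $p,d,m\geq1$, and let $\bs L$ be a L\'evy process in $\R^m$. An MCARMA process is the first $d$-dimensional block of a stationary solution of
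\begin{equation}\label{eq:model}
d\bs X(t)=A\bs X(t)\,dt+\beta\,d\bs L(t),\qquad
A=\begin{bmatrix}
\Od&\Id&\cdots&\Od\\
\vdots&&\ddots&\vdots\\
\Od&\Od&\cdots&\Id\\
-A_p&-A_{p-1}&\cdots&-A_1
\end{bmatrix},\quad
\beta=\begin{bmatrix}\beta_1\\ \vdots\\ \beta_p\end{bmatrix},
\end{equation}
where $A_j\in\R^{d\times d}$ and $\beta_j\in\R^{d\times m}$. We set $A_0=\Id$. For a moving average order $0\leq q<p$ and coefficients $B_0,\ldots,B_q\in\R^{d\times m}$, the blocks of $\beta$ are determined by
\begin{equation}\label{eq:beta}
\beta_{p-\kappa}=0\quad(q<\kappa<p),\qquad
\sum_{i=0}^{p-\kappa-1}A_i\beta_{p-\kappa-i}=B_{q-\kappa}\quad(0\leq\kappa\leq q).
\end{equation}
Matrix elements are numbered row by row:
\begin{equation}\label{eq:elements}
(A_j)_{ks}=\alpha^{(j)}_{(k-1)d+s},\qquad
(\beta_{p-\kappa})_{kr}=\beta^{(\kappa)}_{(k-1)m+r}.
\end{equation}

\subsection{The block structure of the Euler scheme}

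On the grid $0,h,\ldots,Nh=T$, the Euler scheme of Eq.~\eqref{eq:model} is
\begin{equation}\label{eq:euler}
\bs x(t+h)=\bs x(t)+hA\bs x(t)+\beta\Delta\bs L(t),\qquad t<T.
\end{equation}
Split $\bs x$ into blocks $\bs x_1,\ldots,\bs x_p\in\R^d$, of which $\bs x_1=(x_1,\ldots,x_d)^{\top}$ is the observed one. After division by $h$, the $p$ block rows of Eq.~\eqref{eq:euler} are
\begin{equation}\label{eq:rows}
\begin{aligned}
D\bs x_l-\bs x_{l+1}&=\beta_lD\bs L &&\qquad(\text{row }l,\ 1\leq l<p),\\
D\bs x_p+\sum_{l=1}^{p}A_{p-l+1}\bs x_l&=\beta_pD\bs L &&\qquad(\text{row }p).
\end{aligned}
\end{equation}

\begin{example}
For $p=2$ the rows are $D\bs x_1-\bs x_2=\beta_1D\bs L$ and $A_2\bs x_1+(D+A_1)\bs x_2=\beta_2D\bs L$. Applying $D+A_1$ to the first and adding the second removes $\bs x_2$.
\end{example}

\section{The transformation relation and its proof}\label{sect:relation}

The cancellation in the example works for every $p$. We use it to prove the transformation relation, and then read off the VARMA coefficients.

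\subsection{From the block rows to the transformation relation}\label{sect:proof}

The following is Theorem~1 of \citet{eggen22}, term for term.\footnote{The numbers $b_n^i$ are defined there by a recursion, Eq.~(47), which is Pascal's rule with the summand $b_n^{i-1}$ omitted. This is a misprint: the expansions in the same appendix, with weights $1,-2,1$, use the binomial coefficients.} Neither stationarity, nor Eq.~\eqref{eq:beta}, nor any property of the path of $\bs L$ is needed.

\begin{theorem}\label{thm:main}
Let $h>0$, let the matrices $A_1,\ldots,A_p$ and $\beta_1,\ldots,\beta_p$ be arbitrary, and let $\bs x$ satisfy Eq.~\eqref{eq:euler} with any initial value. For $k\in\{1,\ldots,d\}$ and every grid point $t$ with $t+ph\leq T$,
\begin{align*}
&x_k(t+ph)=x_k(t+(p-1)h)-h^p\sum_{s=1}^{d}\alpha^{(p)}_{(k-1)d+s}x_s(t)
 +h^{p-1}\sum_{r=1}^{m}\beta^{(0)}_{(k-1)m+r}\Delta L_r(t)\\
&\ -\sum_{l=2}^{p}\sum_{s=1}^{d}\alpha^{(p-l+1)}_{(k-1)d+s}
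 \Bigg(h^{p-l+1}\sum_{n=0}^{l-1}(-1)^nb_n^{l-1}x_s(t+(l-1-n)h)\\
&\qquad\qquad\qquad-\sum_{w=0}^{l-2}h^{p-w-1}\sum_{r=1}^{m}\beta^{(p-l+w+1)}_{(s-1)m+r}
 \sum_{v=0}^{w}(-1)^vb_v^w\Delta L_r(t+(w-v)h)\Bigg)\\
&\ -\sum_{n=1}^{p-1}(-1)^nb_n^{p-1}\big(x_k(t+(p-n)h)-x_k(t+(p-1-n)h)\big)\\
&\ +\sum_{w=0}^{p-2}h^{p-w-2}\sum_{r=1}^{m}\beta^{(w+1)}_{(k-1)m+r}
 \sum_{v=0}^{w}(-1)^vb_v^w\big(\Delta L_r(t+(w-v+1)h)-\Delta L_r(t+(w-v)h)\big).
\end{align*}
\end{theorem}

\begin{proof}
The Horner polynomials $P_j(z)=\sum_{i=0}^{j}A_iz^{j-i}$, $0\leq j\leq p$, satisfy $P_0=\Id$ and $zP_j(z)+A_{j+1}=P_{j+1}(z)$ for $j<p$. Apply $P_{p-l}(D)$ to row $l$ of Eq.~\eqref{eq:rows} and add over $l=1,\ldots,p$. At time $t$, this involves only the grid points $t,\ldots,t+ph$. The term $D\bs x_l$ in row $l$ and the term $A_{p-l+1}\bs x_l$ in row $p$ together contribute
\[
\big(DP_{p-l}(D)+A_{p-l+1}\big)\bs x_l=P_{p-l+1}(D)\bs x_l .
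\]
For $l\geq2$, this is cancelled by the contribution $-P_{p-l+1}(D)\bs x_l$ of row $l-1$. Hence
\begin{equation}\label{eq:key}
P_p(D)\bs x_1=\sum_{l=1}^{p}P_{p-l}(D)\beta_lD\bs L .
\end{equation}

It remains to write this in coordinates. Multiply by $h^p$ and collect the terms with left factor $A_i$, putting $w=p-l-i$:
\[
\sum_{i=0}^{p}A_i\Bigg(h^i\Delta^{p-i}\bs x_1
-\sum_{w=0}^{p-i-1}h^{p-w-1}\beta_{p-(i+w)}\Delta^w(\Delta\bs L)\Bigg)=0 .
\]
Take coordinate $k$, expand by Eqs.~\eqref{eq:binomial} and \eqref{eq:elements}, and move everything except $x_k(t+ph)$ to the right. The summands give the five lines of the statement as follows.
\begin{itemize}
\item The summand $i=p$ gives the sum over $s$ in line~1.
\item The summands $i=p-l+1$, $2\leq l\leq p$, give lines~2 and~3.
\item In the summand $i=0$, expand $\Delta^p\bs x_1$ as $\Delta^{p-1}(\Delta\bs x_1)$. The term $n=0$ is $x_k(t+ph)-x_k(t+(p-1)h)$, and the other terms give line~4. The noise term $w=0$ gives the sum over $r$ in line~1. The other noise terms are $h^{p-w-2}\beta_{p-(w+1)}\Delta^w(\Delta^2\bs L)$, $0\leq w\leq p-2$, and give line~5.\qedhere
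\end{itemize}
\end{proof}

\subsection{An analysis of the coefficients}\label{sect:coefficients}

The proof of Theorem~\ref{thm:main} is complete, and the rest of the note concerns its use. For estimation it is convenient to group the terms by lag, which Eq.~\eqref{eq:key} makes easy. Write $P=P_p$ and $Q(z)=\sum_{j=0}^{q}B_jz^{q-j}$ for the autoregressive and moving average polynomials.

\begin{proposition}\label{prop:coefficients}
In the setting of Theorem~\ref{thm:main}, let $\beta$ be given by Eq.~\eqref{eq:beta}. Then $P(D)\bs x_1=Q(D)D\bs L$, that is,
\begin{equation}\label{eq:varma}
\bs x_1(t+ph)=\sum_{i=1}^{p}\phi_i\bs x_1(t+(p-i)h)+\sum_{i=0}^{q}\theta_i\Delta\bs L(t+(q-i)h),
\end{equation}
where
\begin{equation}\label{eq:forward}
\phi_i=-\sum_{j=0}^{i}(-1)^{i-j}\binom{p-j}{i-j}h^jA_j,\qquad
\theta_i=\sum_{j=0}^{i}(-1)^{i-j}\binom{q-j}{i-j}h^{p-q-1+j}B_j .
\end{equation}
The map from $(A_1,\ldots,A_p,B_0,\ldots,B_q)$ to $(\phi_1,\ldots,\phi_p,\theta_0,\ldots,\theta_q)$ is a bijection between unrestricted matrix tuples, with inverse
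\begin{equation}\label{eq:inverse}
h^jA_j=\binom{p}{j}\Id-\sum_{i=1}^{j}\binom{p-i}{j-i}\phi_i,\qquad
h^{p-q-1+j}B_j=\sum_{i=0}^{j}\binom{q-i}{j-i}\theta_i .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:coefficients}.
\end{proof}

The increments of a L\'evy process on the grid are independent and identically distributed. Thus Eq.~\eqref{eq:varma} is a VARMA recursion of orders at most $p$ and $q$, in which the noise is not necessarily centred and $\theta_0$ is not normalized.

\begin{proposition}\label{prop:eigenvalues}
Let $\phi_1,\ldots,\phi_p$ be as in Eq.~\eqref{eq:forward}, and let $F$ be the matrix $A$ with its last block row replaced by $(\phi_p,\ldots,\phi_1)$. Then $\lambda$ is an eigenvalue of $A$ if and only if $1+h\lambda$ is an eigenvalue of $F$. In particular, if all eigenvalues of $F$ have modulus less than one, then all eigenvalues of $A$ have negative real part.
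\end{proposition}

\begin{proof}
See Appendix~\ref{app:eigenvalues}.
\end{proof}

\section{The MCAR(4) process: A case study revisited}\label{sect:case}

\citet[Section~IV]{eggen22} fits a vector autoregression to stratospheric temperature and wind, with $p=4$, $q=0$, $d=m=2$ and $h=1$, and converts it to a continuous time autoregressive (MCAR) model. For these parameters, Eq.~\eqref{eq:inverse} reads
\begin{align*}
A_1&=4\cdot\Id-\phi_1, & A_2&=6\cdot\Id-3\phi_1-\phi_2,\\
A_3&=4\cdot\Id-3\phi_1-2\phi_2-\phi_3, & A_4&=\Id-\phi_1-\phi_2-\phi_3-\phi_4 .
\end{align*}
Appendix~D of that paper has the constants $-1,1,-1,1$ in place of $4,6,4,1$. The reason is that the weights $4,-6,4,-1$, which belong to the times $t+3,t+2,t+1,t$, are attached there in the opposite order. The transformation relation itself is unaffected.

The difference matters for stationarity. Eggen obtains a pair of eigenvalues $0.0067\pm0.0021\mathrm{i}$ for $A$, in the right half-plane, although the reported eigenvalues of $F$,
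\[
0.18,\quad 0.68,\quad -0.024\pm0.41\mathrm{i},\quad 0.28\pm0.38\mathrm{i},\quad 0.94\pm0.035\mathrm{i},
\]
lie inside the unit circle. We take these rounded values as given and have not refitted the data. By Proposition~\ref{prop:eigenvalues}, the corrected matrix $A$ has, to the same accuracy, the eigenvalues
\[
-0.82,\quad -0.32,\quad -1.024\pm0.41\mathrm{i},\quad -0.72\pm0.38\mathrm{i},\quad -0.06\pm0.035\mathrm{i}.
\]
It therefore meets the usual eigenvalue condition for a causal stationary solution of Eq.~\eqref{eq:model}, namely that all real parts are negative.

\section{Conclusions}

The multivariate ARMA/CARMA transformation relation is the coordinate form of Eq.~\eqref{eq:key}, which is one weighted sum of the block rows of the Euler scheme. The same equation gives the VARMA coefficients, their inversion and the correspondence of eigenvalues.

These are exact statements about the Euler scheme. How well the scheme approximates the continuous time process is a separate question. It is studied in \citet[Section~III\,B]{eggen22}, and those estimates are neither used nor reproved here.

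\appendix

\section{Proof of Proposition~\ref{prop:coefficients}}\label{app:coefficients}

For $0\leq\kappa<p$, the coefficient of $z^\kappa$ in $\sum_{l=1}^{p}P_{p-l}(z)\beta_l$ is $\sum_{i=0}^{p-\kappa-1}A_i\beta_{p-\kappa-i}$. By Eq.~\eqref{eq:beta}, this equals $B_{q-\kappa}$ if $\kappa\leq q$, and each of its terms vanishes if $\kappa>q$. So Eq.~\eqref{eq:key} becomes $P(D)\bs x_1=Q(D)D\bs L$, or equivalently $h^pP(D)\bs x_1=h^{p-1}Q(D)\Delta\bs L$.

Define $\phi_i$ and $\theta_i$ by the polynomial identities
\begin{align}
z^p\Id-\sum_{i=1}^{p}\phi_iz^{p-i}
&=h^pP\Big(\frac{z-1}{h}\Big)=\sum_{j=0}^{p}h^jA_j(z-1)^{p-j},\label{eq:phi}\\
\sum_{i=0}^{q}\theta_iz^{q-i}
&=h^{p-1}Q\Big(\frac{z-1}{h}\Big)=\sum_{j=0}^{q}h^{p-q-1+j}B_j(z-1)^{q-j}.\label{eq:theta}
\end{align}
Substituting the forward shift $1+\Delta$ for $z$ gives Eq.~\eqref{eq:varma}. Comparing powers of $z$ gives Eq.~\eqref{eq:forward}, and comparing powers of $z-1$ gives Eq.~\eqref{eq:inverse}. Each of these two sets of formulas is equivalent to Eqs.~\eqref{eq:phi}--\eqref{eq:theta}, so they define mutually inverse maps. \qed

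\section{Proof of Proposition~\ref{prop:eigenvalues}}\label{app:eigenvalues}

The equation $A\bs v=\lambda\bs v$ says that the blocks of $\bs v$ are $\bs v_1,\lambda\bs v_1,\ldots,\lambda^{p-1}\bs v_1$ and that $P(\lambda)\bs v_1=0$. Hence $\lambda$ is an eigenvalue of $A$ exactly when $P(\lambda)$ is singular. In the same way, $z$ is an eigenvalue of $F$ exactly when $z^p\Id-\sum_{i=1}^p\phi_iz^{p-i}$ is singular. By Eq.~\eqref{eq:phi}, this matrix equals $h^pP(\lambda)$ at $z=1+h\lambda$. Finally, $|1+h\lambda|<1$ implies $1+h\operatorname{Re}\lambda<1$. \qed

\end{document}
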